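# FINITE-SAMPLE ROBUST CONFIDENCE INTERVALS OF OPTIMAL LENGTH USING SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study confidence intervals for a mean when an adversary rewrites a constant fraction of the labels and the learner holds predictions with bounded mean squared error (MSE). The existing interval for this model is valid asymptotically, one distribution at a time. We show that its worst-case coverage is at most 1/2 in the limit. We then give an $O(n\log n)$-time interval that has the nominal coverage at every sample size and against every adversary. It requires a known range for the predictions, but no assumption on the labels beyond the MSE bound. We determine its length up to $o(n^{-1/2})$ when the limiting residual distribution is continuous and strictly compatible with that bound. A matching local lower bound, including the constant, holds for all uniformly valid procedures. Finally, for the NP-hard variance problem behind the earlier interval, we replace the additive approximation in time $\widetilde O(n^6/\varepsilon^6)$ by a multiplicative one in time $\widetilde O(n/\varepsilon^6)$.

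## 1 INTRODUCTION

Estimators that tolerate contaminated data go back at least to Huber (1964). Attaching error bars to them is harder, because an adversary who edits the data can also hide its scale. The recent paper *Robust Confidence Intervals Using Side Information* (Anonymous, 2026; henceforth RCI) showed that predictions of known accuracy can supply this scale in the following model.

**Definition 1** (Strong contamination). After seeing $n$ independent samples, an adversary may overwrite any $k=\lfloor\eta n\rfloor$ of their labels.

The guarantee of RCI takes effect once the empirical MSE has fallen below the population bound. The learner cannot tell when this happens, and no sample size suffices for all distributions. Moreover, RCI proves optimality for the bias term of its interval, but not for the sampling term.

**Question 1.** Can an interval in this model be valid at every sample size, and how short can it be?

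### 1.1 Our Model

Write $F=f(X)$ for the prediction, $R=Y-F$ for the clean residual, and $\mu=\mathbb E Y$. The learner observes the predictions $f_i$ and the corrupted labels $\widetilde y_i$, and forms $r_i=\widetilde y_i-f_i$.

**Assumption 1.** For known $\beta>0$ and $M\ge0$, we have $\mathbb E R^2\le\beta^2$ and $F\in[0,M]$.

The labels may be unbounded. RCI does not restrict the range of $F$. Some restriction is necessary for finite-sample coverage, even when $Y=F$ (Bahadur & Savage, 1956). Without it, our interval still has the pointwise guarantee of RCI.

**From predictions to intervals.** The label vectors compatible with the data form the set
$$\mathcal F_n=\{z:\|z-\widetilde y\|_0\le k,\ \|z-f\|_2^2\le n\beta^2\}.$$
An instance is *feasible* if $\mathcal F_n\neq\varnothing$. In that case, let $L$ and $U$ be the smallest and largest means of a vector in $\mathcal F_n$.

**Problem 1** (RCI). Compute $V^\star=\max_{z\in\mathcal F_n}\mathrm{Var}_n(z)$.

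Given a bound $\overline\sigma^2\ge V^\star$, the interval of RCI is
$$\big[L-z_{1-\alpha/2}\overline\sigma/\sqrt n,\ \ U+z_{1-\alpha/2}\overline\sigma/\sqrt n\big].\tag{1}$$

### 1.2 Our Results

1. **Limits of Pointwise Validity** (Proposition 2.1). The interval $[L,U]$ is already pointwise valid, without any variance term. Adding that term as in (1) does not give uniform validity.
2. **Near-Linear Multiplicative Approximation** (Theorem 3.1). Problem 1 has a $(1+\varepsilon)$-approximation in time $\widetilde O(n/\varepsilon^6)$. This improves both the accuracy and the running time in Theorem 3.1 of RCI.
3. **Finite-Sample Coverage** (Theorem 4.1). Our *dual interval* has coverage at least $1-\alpha$ for every sample size, every distribution satisfying Assumption 1, and every adversary.
4. **Optimal Length** (Theorems 4.2 and 4.3). Its length is $U-L+z_{1-\alpha}(\tau_++\tau_-)/\sqrt n+o(n^{-1/2})$ for explicit instance-dependent constants $\tau_\pm$. No uniformly valid procedure improves either constant in the local minimax sense.

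Items 3 and 4 form our main result. The work is theoretical, and we have not optimized the finite-sample constants. Section B discusses related work.

## 2 MODEL

Throughout, $\eta\in(0,1/2]$, $k\ge1$ and $\alpha\in(0,1/2)$. Put $\gamma=k/n$ and $\kappa=\gamma^{-1/2}$. Except in Sections 3 and C, we rescale so that $\beta=1$.

**Definition 2** (Validity). The *worst-case coverage* of $C_n$ is the infimum of $\Pr\{\mu\in C_n\}$ over all distributions satisfying Assumption 1 and all possibly randomized adversaries. A procedure is *uniformly valid* if this quantity has limit inferior at least $1-\alpha$.

The *pointwise* validity of RCI instead fixes a finite-variance distribution with $\mathbb ER^2<1$ before letting $n\to\infty$. The following proposition, proved in Section F, separates the two notions.

**Proposition 2.1.**

*(a) For every fixed finite-variance distribution with $\mathbb ER^2<1$, the interval $[L,U]$ covers $\mu$ with probability tending to one, uniformly over adversaries.*

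*(b) With any of the variance bounds of RCI, the worst-case coverage of (1) has limit superior at most $1/2$. This holds even for $F=0$, bounded labels and $\mathbb ER^2<1$.*

**Building valid confidence intervals.** We apply the MSE constraint to the population through a Lagrange multiplier. For $c\ne0$, define
$$\psi_c(f,u)=f+u-\frac{u^2-1}{2c}=f+\frac{1+c^2}{2c}-\frac{(u-c)^2}{2c}.\tag{2}$$
For $c>0$ we have $\mu\le\mathbb E\psi_c(F,R)$. The clean empirical average of $\psi_c$ is at most
$$G(c;r):=\max_{\|u-r\|_0\le k}\frac1n\sum_i\psi_c(f_i,u_i)=\overline f+\max_{|D|=n-k}\Big\{A_D+\frac{\gamma c}2+\frac{h_D}{2c}\Big\},\tag{3}$$
where $A_D=\frac1n\sum_{i\in D}r_i$ and $h_D=1-\frac1n\sum_{i\in D}r_i^2$. The maximum is attained by retaining the $n-k$ residuals nearest to $c$ and replacing the others by $c$.

By Cauchy–Schwarz, as in RCI, and then the AM–GM inequality,
$$U=\overline f+\max_{D:\,h_D\ge0}\big\{A_D+\sqrt{\gamma h_D}\big\}\le G(c;r)\qquad(c>0).\tag{4}$$

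## 3 COMPUTING VARIANCE BOUNDS

RCI proves that Problem 1 is NP-hard. It approximates $V^\star$ within $\varepsilon(\widehat\sigma_f+\beta)^2$ in time $\widetilde O(n^6/\varepsilon^6)$, where $\widehat\sigma_f$ is the empirical standard deviation of the predictions. The scale $(\widehat\sigma_f+\beta)^2$ is at least $V^\star$ and can exceed it by any factor.

Our dynamic program counts the changed labels only approximately. We price each change so that the count can be repaired afterwards without violating the MSE budget. The proof is in Section C.

**Theorem 3.1** (Near-linear multiplicative approximation). *For every feasible instance with $n\ge4$ and every $\varepsilon\in(0,1)$, a deterministic algorithm returns $\overline V$ with*
$$V^\star\le\overline V\le(1+\varepsilon)V^\star.$$
*It uses $O(n\,\mathrm{polylog}(n)/\varepsilon^6)$ arithmetic operations, comparisons, square roots and roundings.*

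A sharper variance bound cannot repair the coverage of (1), so we now turn to a different construction.

## 4 THE DUAL INTERVAL

We minimize $G(c;r)$ and add a margin for the sampling error of $\psi_c$. The difficulty is that the adversary influences the minimizer after seeing the sample.

For example, let $F=0$, let $R=\pm1$ with equal probability, and let $\eta<1/2$. Replacing $k$ of the $+1$ labels by $10$ forces $U\le G(1;r)=\overline Y$. The mirror attack forces $L\ge\overline Y$. The adversary can choose between the attacks, so margins of $z_{1-\alpha}/\sqrt n$ miss $\mu$ with probability tending to $2\alpha$.

We show that a value $c$ helps the adversary only if nearly $k$ clean residuals cluster around it. Erasing that cluster uses almost the whole corruption budget. All other clusters therefore remain visible, and the learner can count them.

For parameters $K\ge2$ and $\delta\in(0,\alpha)$, set
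$$w=K\kappa,\qquad \ell=\log(10K^2/\delta),\qquad b=M+2K^3\kappa,\qquad \lambda=\sqrt{2\ell/n}+w\ell/n,$$
$$\rho_0=M\sqrt{\ell/(2n)}+K^2\lambda,\qquad \omega=\sqrt{8K\kappa^3\rho_0},\qquad \zeta=K^4\omega+3b\sqrt{\ell/n}+\sqrt{3b\rho_0}.$$

**Algorithm 1** (Upper endpoint of the dual interval)

1. Clip each $r_i$ to $[-w,w]$, obtaining $r_i^\circ$. Let $\widehat c$ minimize $G(c;r^\circ)$ over $[\kappa/K,\kappa]$, and call the minimum $\widehat G$.
2. For a set $C$ of size $k$, let $v_i^C=\psi_{\widehat c}(f_i,\widehat c)$ if $i\in C$, and $v_i^C=\psi_{\widehat c}(f_i,r_i^\circ)$ otherwise. Compute
$$\widehat\tau^2=\max_{|C|=k}\Big\{\frac1n\sum_i(v_i^C-\widehat G)^2-2b\big(\widehat G-\overline{v^C}\big)\Big\}.$$
3. Let $\widehat J-1$ be the largest number of disjoint closed intervals of length at most $2\omega$ that each contain at least $(1-1/K)k$ of the $r_i^\circ$. Put $p=(\alpha-\delta)/\widehat J$ and
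$$\rho_1=z_{1-p}\frac{\widehat\tau+\zeta}{\sqrt n}+2K\omega\rho_0+\frac{b}{p^{3/2}n}.$$
4. Set $\rho=\min\{\rho_0,\rho_1\}$ if $32K^3\rho_0\le\gamma$, and $\rho=\rho_0$ otherwise. **Return** $\mu_n^+=\widehat G+\rho$.

Since $\widehat G=\max_C\overline{v^C}$, we have $\widehat\tau^2\ge0$. The lower endpoint $\mu_n^-$ is $M$ minus the output on the reflected data $(M-f_i,-r_i)$. This amounts to using negative values of $c$. The *dual interval* is $[\mu_n^-,\mu_n^+]$.

**Theorem 4.1** (Finite-sample coverage). *For all $n$, $K\ge2$ and $\delta\in(0,\alpha)$, the following hold.*

*(a) The dual interval has worst-case coverage at least $1-\alpha$.*

*(b) It is computable in $O(n\log n)$ time, and on every dataset its length is at most $2\sqrt{2k/n}+2\rho_0$.*

*(c) It remains pointwise valid when $F$ is not confined to $[0,M]$.*

For instance, take $K=2$, $\delta=\alpha/2$ and $k\ge\log(80/\alpha)$. In the original units, the half-width is then at most
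$$\beta\sqrt{2k/n}+(M+14\beta)\sqrt{\log(80/\alpha)/n}.$$
The first term is the optimal worst-case bias found in RCI. The margin $\rho_1$ improves on $\rho_0$ only for very large $n$. Its role is to attain the exact constant below.

**The optimal length.** Call a law $Q$ of pairs $(f,r)\in[0,M]\times\mathbb R$ *regular* if $r$ has no atoms and $\mathbb E_Q[r^2;\,|r|\le t]<1$, where $Q(|r|\le t)=1-\eta$. The second condition is strict feasibility.

For $c>0$, let $W(c)$ be an interval centered at $c$ with $Q(r\in W(c))=1-\eta$. Let $R_c$ equal $r$ if $r\in W(c)$, and $c$ otherwise. We show in Section D.2 that $G_Q(c)=\mathbb E_Q\psi_c(f,R_c)$ has a unique minimizer $c_+$. Define
$$\tau_+^2=\mathrm{Var}_Q\Big(f+R_{c_+}-\frac{R_{c_+}^2}{2c_+}\Big),$$
and define $c_-<0$ and $\tau_-$ by reflection. The quadratic term accounts for fluctuations of the empirical MSE, which (1) ignores.

We say that a sequence of datasets *converges to $Q$* if the empirical laws of $(f_i,r_i)$ converge weakly to $Q$ on $[0,M]\times\mathbb R$. The datasets may be generated in any way.

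**Theorem 4.2** (Exact length). *Fix $\eta,\alpha,M$. Let $K\to\infty$ and $\delta\to0$ with $K+\log(1/\delta)=n^{o(1)}$. Along every sequence of datasets converging to a regular $Q$,*
$$\sqrt n\,(\mu_n^+-U)\to z_{1-\alpha}\tau_+,\qquad \sqrt n\,(L-\mu_n^-)\to z_{1-\alpha}\tau_-.$$

**Theorem 4.3** (Optimality). *Let $[m_n^-,m_n^+]$ be any uniformly valid procedure. For every regular $Q$, there is a sequence of datasets converging to $Q$ along which*
$$\liminf_{n\to\infty}\sqrt n\ \mathbb E\big[(m_n^+-U)_++(L-m_n^-)_+\big]\ge z_{1-\alpha}(\tau_++\tau_-).$$
*The expectation is over the procedure's internal randomness. The analogous statement holds for each endpoint separately.*

Thus a single procedure minimizes the local worst-case excess over $[L,U]$ at all regular $Q$ simultaneously. This holds even against competitors that need only be valid in the limit. The proofs are in Sections D and E.

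## REFERENCES

- D. Andrews and G. Soares. Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica*, 2010.
- Anonymous. Robust confidence intervals using side information. Submitted to ICLR 2027, 2026.
- M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. Preprint, 2022.
- R. Bahadur and L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- I. Hammouda, S. Minsker and M. Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: Characterizing the limits of inference. arXiv:2610.15799, 2026.
- J. Horowitz and C. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
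- O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.
- G. Imbens and C. Manski. Confidence intervals for partially identified parameters. *Econometrica*, 2004.
- V. Korolev and I. Shevtsova. An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scand. Actuar. J.*, 2012.
- G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.
- Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
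- A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
- J. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
- B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
- H. Wang and A. Ramdas. Huber-robust confidence sequences. *AISTATS*, 2023.

## A NOTATION AND STANDARD TOOLS

We write $\mathrm{sd}_n=\sqrt{\mathrm{Var}_n}$, with normalization $1/n$, and $\overline\Phi$ for the standard normal tail. Let $W_1,\dots,W_n$ be i.i.d. with variance $\sigma^2$ and values in an interval of length $b$, where $n\ge2$. For $\ell\ge1$, we use the following facts.

- **Hoeffding and Bernstein** (Boucheron et al., 2013). Each of the bounds $|\overline W-\mathbb EW|\le b\sqrt{\ell/(2n)}$ and $|\overline W-\mathbb EW|\le\sigma\sqrt{2\ell/n}+b\ell/(3n)$ fails with probability at most $2e^{-\ell}$.
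- **DKW** (Massart, 1990). Outside an event of probability $2e^{-\ell}$, the empirical and true probabilities of every interval differ by at most $\sqrt{2\ell/n}$.
- **Sample deviation** (Maurer & Pontil, 2009). Outside an event of probability $e^{-\ell}$,
$$\sigma\le\sqrt{n/(n-1)}\,\mathrm{sd}_n(W)+b\sqrt{2\ell/(n-1)}\le\mathrm{sd}_n(W)+3b\sqrt{\ell/n}.$$
- **Berry–Esseen** (Korolev & Shevtsova, 2012). The distribution function of the standardized mean is within $\mathbb E|W-\mathbb EW|^3/(2\sigma^3\sqrt n)\le b/(2\sigma\sqrt n)$ of the normal one.

**Lemma A.1.** *For $q\in(0,1/2)$,*
$$\Pr\big\{\mathbb EW-\overline W>z_{1-q}\sigma/\sqrt n+b/(q^{3/2}n)\big\}\le q.$$

*Proof.* If $\sigma\sqrt n\le b/q$, apply Chebyshev's inequality. Otherwise put $y=b/(2q\sigma\sqrt n)<1/2$. By Berry–Esseen, the probability is at most $\overline\Phi(z_{1-q}+2y/\sqrt q)+qy$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so the first term is at most $qe^{-2y}\le q(1-y)$. □

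## B RELATED WORK

**Robust Mean Estimation.** The model, Problem 1 and the endpoints $L,U$ come from RCI, which is the closest earlier work. Given a variance bound, Lugosi & Mendelson (2021) and Wang & Ramdas (2023) obtain finite-sample guarantees under contamination that are optimal up to constant factors. At fixed $\eta$, such a factor changes the length by order one, whereas our bounds match to $o(n^{-1/2})$. Luo & Gao (2024) study unknown contamination levels. Without corruption, Hammouda et al. (2026) study heavy-tailed intervals, and van Parys & Zwart (2026) derive estimators by Lagrangian duality.

**Partial Identification.** Horowitz & Manski (1995) bound population parameters from corrupted data. Imbens & Manski (2004) introduced one-sided critical values for interval-identified parameters and stressed uniform coverage. Our cluster count is in the spirit of moment selection (Andrews & Soares, 2010), with the added difficulty that the adversary controls the data used for selection.

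**Finite-Sample Efficiency.** For uncorrupted data, Romano & Wolf (2000), Austern & Mackey (2022) and Ramdas & Martinez-Taboada (2026) combine finite-sample coverage with Gaussian asymptotic length. Correcting a normal quantile as in Lemma A.1 is an idea from that literature. Our lower bound adapts the classical flat-prior approach to local minimaxity (see van der Vaart, 1998).

**Variance Estimation from Constrained Data.** Trimming dynamic programming tables is standard (Ibarra & Kim, 1975; Papadimitriou & Yannakakis, 2000), and RCI applies it to Problem 1. We add a bound on all feasible vectors in terms of $V^\star$, and the repair of the cardinality constraint.

## C NEAR-LINEAR MULTIPLICATIVE APPROXIMATION

We prove Theorem 3.1. An *option* for coordinate $i$ is a pair $(\chi_i,z_i)$ with $\chi_i\in\{0,1\}$, where $\chi_i=0$ forces $z_i=\widetilde y_i$. Its *price* is $(z_i-f_i)^2+\theta\chi_i$, where $\theta$ is the $k$th largest of the $r_i^2$. The vectors in $\mathcal F_n$ are exactly those arising from assignments with $\sum_i\chi_i=k$ and total price at most $n\beta^2+\theta k$.

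The *default* option $(\chi_i^0,z_i^0)$ is $(1,f_i)$ for the $k$ largest $|r_i|$, and $(0,\widetilde y_i)$ for the rest. It is a cheapest option for every coordinate. Hence $z^0$ is feasible, and resetting a coordinate to its default never increases the price. Translate $f$ and $\widetilde y$ by a common constant so that $z^0$ has mean zero.

**Step 1: localizing feasible vectors.** Take a feasible assignment. Pair the coordinates having $\chi_i-\chi_i^0=1$ with those having $\chi_i-\chi_i^0=-1$, and leave the others as singletons. Since $n\ge4$, some union of these blocks has size in $[n/4,3n/4]$. Resetting it gives a feasible $z'$ that agrees with each of $z$ and $z^0$ on at least $n/4$ coordinates.

By Cauchy–Schwarz, the mean of a feasible vector is within $2\sqrt{V^\star}$ of its average over any set of at least $n/4$ coordinates. Therefore
$$|\overline z|\le8\sqrt{V^\star},\qquad\|z\|_2^2\le65nV^\star\qquad(z\in\mathcal F_n).\tag{5}$$

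Let $Z=\max_{z\in\mathcal F_n}\|z\|_\infty$. For a prescribed $\chi_i$, the budget available to coordinate $i$ is maximized by zeroing the largest $k-\chi_i$ other residuals in absolute value. Thus $Z$ is computable by sorting. If $Z=0$, return $0$. Otherwise put $s=Z/\sqrt{65n}\le\sqrt{V^\star}$.

**Step 2: discretizing options.** Let $\xi$ be a small constant multiple of $\varepsilon$. Allow the options $(0,\widetilde y_i)$, $(1,f_i)$, $(1,0)$ and $(1,\pm\xi s(1+\xi)^j)$ for $j\ge0$, discarding those with $|z_i|>2Z$. This leaves $O(\xi^{-1}\log(n/\xi))$ options per coordinate.

In an optimal assignment, move each free $z_i$ toward $f_i$ until it reaches an allowed value. The price does not increase, and $z_i$ moves by at most $\xi(|z_i|+s)$. By (5), the result $(\chi^*,z^*)$ is feasible and has variance at least $(1-O(\xi))V^\star$.

**Step 3: the dynamic program.** We track the three statistics $\chi_i-\chi_i^0$, $z_i$ and $z_i^2$. Give them the respective *weights* $|\chi_i-\chi_i^0|$, $|z_i|+s$ and $z_i^2+s^2$. For a partial assignment and one statistic, let $t$ and $m$ be the totals of the statistic and of its weight.

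Arrange the coordinates in a binary tree of height $H=\lceil\log_2n\rceil$. Each leaf stores all its options. Each internal node combines all pairs of entries from its children and keeps the cheapest assignment in each *bucket*. A bucket records, for each of the three statistics,
$$j=\lfloor\log_{1+1/H}m\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{Ht}{\xi(1+1/H)^j}\Big\rfloor,$$
with a separate symbol when $m=0$.

For each statistic, the nonzero values of $m$ span a ratio polynomial in $n$, and $|t|\le m$. So there are $O(H^9/\xi^3)$ buckets, and the total work is $O(n\,\mathrm{polylog}(n)/\xi^6)$.

We claim that every node of height $h$ stores an entry that is no more expensive than the restriction of $(\chi^*,z^*)$ and satisfies, for each statistic,
$$(1+1/H)^{-h}m^*\le m\le(1+1/H)^hm^*,\qquad|t-t^*|\le3\xi hm^*/H.$$
This follows by induction. Combine the entries supplied by the two children. Passing to the representative of the resulting bucket changes $m$ by a factor of at most $1+1/H$, and changes $t$ by at most $\xi m/H\le3\xi m^*/H$.

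**Step 4: repairing the count.** Consider each root entry of price at most $n\beta^2+\theta k$, and let $t=\sum_i\chi_i-k$. Among the coordinates where $\chi_i-\chi_i^0$ has the sign of $t$, reset the $|t|$ with the smallest values of $z_i^2+(z_i^0)^2$. The result is feasible. These repairs take $O(n)$ time per entry.

For the entry found in Step 3, (5) shows that $\sum_i z_i$ and $\sum_i z_i^2$ are within $O(\xi n\sqrt{V^\star})$ and $O(\xi nV^\star)$ of their values at $z^*$. Its first statistic satisfies $|t|\le9\xi m$, while at least $m/2$ coordinates are eligible for resetting. So at most $18\xi n$ coordinates are reset, and they carry at most an $18\xi$ fraction of $\|z\|_2^2+\|z^0\|_2^2=O(nV^\star)$.

By Cauchy–Schwarz, the repair changes the two sums by amounts of the same orders as above. The repaired vector therefore has variance at least $(1-O(\xi))V^\star\ge V^\star/(1+\varepsilon)$. Return $1+\varepsilon$ times the largest variance among the repaired entries. □

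## D ANALYZING THE DUAL INTERVAL

### D.1 Proof of Theorem 4.1

Let $R^\circ$ be $R$ clipped to $[-w,w]$. Write $P$ and $P_n$ for population and empirical averages over the clean pairs $(F,R^\circ)$, and let $I=\{c:\kappa/K\le|c|\le\kappa\}$.

Clipping does not increase the distance from $R$ to any $c\in I$. Hence (2) gives
$$\mathrm{sgn}(c)\,(P\psi_c-\mu)\ge0\qquad(c\in I).\tag{6}$$
On $[0,M]\times[-w,w]$, the range of $\psi_c$ has length at most $M+(2w)^2/(2|c|)\le b$.

**Step 1: anchors.** If $32K^3\rho_0>\gamma$, define no anchors and set $J=0$. Otherwise
$$\omega<\kappa/(2K),\qquad\sqrt{2\ell/n}\le\gamma/(4K).\tag{7}$$
Call $[c-\omega,c+\omega]$ the *window* of $c$. Call $c\in I$ *heavy* if $R^\circ$ lies in its window with probability at least $\gamma(1-1/(2K))$. Choose a maximal family of heavy points $c_1,\dots,c_J$ at pairwise distances greater than $4\omega$. These *anchors* do not depend on the sample.

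Their windows are disjoint, and each contributes at least $(\gamma/2)(\kappa/(2K))^2=1/(8K^2)$ to $P(R^\circ)^2\le1$. Thus $J\le8K^2$. Every heavy point lies within $4\omega$ of an anchor, which has the same sign by (7).

**Step 2: a good event.** Let $\sigma_j$ be the population standard deviation of $\psi_{c_j}$. By Section A, all of the following hold outside an event of probability $(8+J)e^{-\ell}\le\delta$:

- $|(P_n-P)F|\le M\sqrt{\ell/(2n)}$, $\ |(P_n-P)R^\circ|\le\lambda$, and $|(P_n-P)(R^\circ)^2|\le w\lambda$;
- the $P_n$- and $P$-probabilities that $R^\circ$ lies in any given interval differ by at most $\sqrt{2\ell/n}$;
- $\sigma_j\le\mathrm{sd}_n(\psi_{c_j})+3b\sqrt{\ell/n}$ for every $j$.

The first item uses $P(R^\circ)^4\le w^2$. It implies $|(P_n-P)\psi_c|\le\rho_0$ for all $c\in I$.

If $J\ge1$, put $q=(\alpha-\delta)/J$. By Lemma A.1, outside a further event of probability $\alpha-\delta$,
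$$\mathrm{sgn}(c_j)(P-P_n)\psi_{c_j}\le z_{1-q}\frac{\sigma_j}{\sqrt n}+\frac b{q^{3/2}n}\qquad\text{for all }j.\tag{8}$$
These events concern only the clean sample. Assume that all the bounds hold. We show that no corruption can make $\mu>\mu_n^+$. The same bounds handle the lower endpoint by reflection.

**Step 3: counting the anchors.** Suppose that $\mu>\widehat G+\rho$, and write $c=\widehat c$. Let $C$ be a set of size $k$ containing the corrupted indices, and define
$$\Delta_1=\widehat G-\overline{v^C}\ge0,\qquad\Delta_2=\overline{v^C}-P_n\psi_c=\frac1n\sum_{i\in C}\frac{(R_i^\circ-c)^2}{2c}\ge0.$$
By (6),
$$\rho+\Delta_1+\Delta_2<(P-P_n)\psi_c\le\rho_0.\tag{9}$$
Hence $\rho=\rho_1$, and (7) holds.

Since $\Delta_2\le\rho_0$, at most $2\kappa\rho_0n/\omega^2=k/(4K)$ indices in $C$ have $R_i^\circ$ outside the window of $c$. By Step 2 and (7), the point $c$ is heavy.

At most one anchor lies within $2\omega$ of $c$. The window of any other anchor is disjoint from that of $c$. It contains at least $k(1-3/(4K))$ clean clipped residuals, of which at most $k/(4K)$ have indices in $C$. It therefore contains at least $k(1-1/K)$ observed clipped residuals. Consequently $\widehat J\ge J$ and $p\le q$.

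**Step 4: comparing with an anchor.** The differences $v_i^C-\psi_c(F_i,R_i^\circ)$ lie in $[0,b]$ and have mean $\Delta_2$. The definition of $\widehat\tau$ gives $\mathrm{Var}_n(v^C)\le\widehat\tau^2+2b\Delta_1$. Thus
$$\mathrm{sd}_n(\psi_c)\le\widehat\tau+\sqrt{2b\Delta_1}+\sqrt{b\Delta_2}\le\widehat\tau+\sqrt{3b\rho_0}.$$

Take an anchor $c_j>0$ within $4\omega$ of $c$. Then $\psi_c-\psi_{c_j}=\theta(u^2-1)$ with $|\theta|\le2\omega K^2/\kappa^2$. This difference has empirical standard deviation at most $|\theta|w^2/2\le K^4\omega$, so $\sigma_j\le\widehat\tau+\zeta$. Its population and empirical means differ by at most $|\theta|w\lambda\le2K\omega\rho_0$.

Now (8) and $p\le q$ give $(P-P_n)\psi_c\le\rho_1$. This contradicts (9) and proves (a).

**Length and running time.** If $u$ and $u'$ each differ from $r^\circ$ in at most $k$ coordinates, then for $c>0$,
$$\frac1n\sum_i\big[\psi_c(f_i,u_i)-\psi_{-c}(f_i,u_i')\big]=\frac1c+\frac1n\sum_i\Big[u_i-u_i'-\frac{u_i^2+u_i'^2}{2c}\Big]\le\frac1c+2\gamma c.$$
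Indeed, each summand is at most $c$, and is nonpositive when $u_i=u_i'$. Taking $c=\kappa/\sqrt2$ proves the length bound.

After sorting, the optimal $D$ in (3) is a consecutive block. It changes only at the $k$ points $(r^\circ_{(j)}+r^\circ_{(j+n-k)})/2$. Between these points, prefix sums give the minimum over $c$ in closed form. The objective defining $\widehat\tau^2$ is a sum over coordinates, so it is maximized by selecting the $k$ largest gains. A greedy left-to-right scan gives $\widehat J$. This proves (b).

**Pointwise validity.** Let $s^2=\frac1n\sum_iR_i^2$. When $s<1$, equations (2) and (3) give $\mu_n^+\ge\widehat G\ge\overline Y+(1-s^2)/(2\kappa)$, whatever the range of $F$. The symmetric bound holds for $\mu_n^-$. The law of large numbers proves (c). □

### D.2 Proof of Theorem 4.2

By reflection, it suffices to treat the upper endpoint.

**Step 1: the minimizer.** As in (3),
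$$G_Q(c)=\mathbb E_Qf+\frac{\eta c}2+\max_W\Big\{\mathbb E_Q[r;\,r\in W]+\frac{1-\mathbb E_Q[r^2;\,r\in W]}{2c}\Big\},$$
where $W$ ranges over bounded sets of probability $1-\eta$. This is strictly convex in $1/c$. By strict feasibility, it tends to infinity as $c\to0$ and as $c\to\infty$. Hence $c_+$ exists and is unique.

Choose $A$ with $Q(|r|<A)>1-\eta$. For large $n$, the $n-k$ residuals nearest to any $c>0$ lie within $A+c$ of it. Since $w\to\infty$, clipping eventually has no effect on (3) for $c\le\kappa$. Bounded convergence of the quantile functions of $(r_i-c)^2$ on $(0,1-\eta)$ gives $G(c;r)\to G_Q(c)$ for each $c>0$.

By convexity in $1/c$, the minimizers of $G(\cdot;r)$ on $(0,\infty)$ converge to $c_+$. They are at most $\kappa$, because $h_D\le1$, and they eventually exceed $\kappa/K$. So $\widehat c$ is eventually such a minimizer, and $\widehat c\to c_+$.

**Step 2: the duality gap.** The one-sided derivatives at $\widehat c$ show that (3) has maximizers $D',D''$ with $h_{D'}\le\gamma\widehat c^2\le h_{D''}$. These sets differ only in residuals tied in distance from $\widehat c$. Exchanging such residuals one at a time preserves optimality and changes $h$ by $O(1/n)$ per exchange. Some maximizer $D$ therefore has $h_D=\gamma\widehat c^2+O(1/n)$. In particular the instance is feasible, and (4) yields
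$$0\le\widehat G-U\le\frac{(\sqrt\gamma\,\widehat c-\sqrt{h_D})^2}{2\widehat c}=O(n^{-2}).$$

Since the limiting residual law has no atoms, intervals of length $o(1)$ contain $o(n)$ residuals, uniformly in their location. Also, every limit point $t$ of $\max_{i\in D}|r_i-\widehat c|$ satisfies $Q(|r-c_+|\le t)=1-\eta$.

Put $C^*=[n]\setminus D$. After we replace the residuals in $C^*$ by $\widehat c$, the data are uniformly bounded and converge to the law of $(f,R_{c_+})$. Hence $\mathrm{Var}_n(v^{C^*})\to\tau_+^2$. Passing to the limit in $h_D-\gamma\widehat c^2\to0$ also gives
$$\mathbb E_QR_{c_+}^2=1.\tag{10}$$
Every $Q$ is a limit of datasets, so (10) holds for all regular $Q$.

**Step 3: the variance.** Put $a_i=(r_i^\circ-\widehat c)^2/(2\widehat c)\le b$ and $m_i=\psi_{\widehat c}(f_i,\widehat c)-\widehat G=O(1)$. Including $i$ in $C$ increases the objective for $\widehat\tau^2$ by $2bs_i/n$, where
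$$s_i=a_i\Big(1-\frac{a_i}{2b}+\frac{m_i}b\Big).$$
Since $b\to\infty$, eventually $s_i\ge a_i/3$. Moreover, $s_i=a_i+o(1)$ uniformly over bounded $a_i$.

Let $\widehat C$ maximize that objective, and let $a^*=\max_{i\in D}a_i=O(1)$. The indices outside $\widehat C$ have the $n-k$ smallest scores $s_i$. They therefore satisfy $s_i\le a^*+o(1)$, and hence $a_i\le a^*+o(1)$. Those that also lie outside $D$ have $a_i\ge a^*$, so there are only $o(n)$ of them.

Thus $v^{\widehat C}$ and $v^{C^*}$ are uniformly bounded and differ in $o(n)$ coordinates. Since $\overline{v^{C^*}}=\widehat G$,
$$\mathrm{Var}_n(v^{C^*})\le\widehat\tau^2\le\frac1n\sum_i(v_i^{\widehat C}-\widehat G)^2=\mathrm{Var}_n(v^{C^*})+o(1).$$
Hence $\widehat\tau\to\tau_+$.

**Step 4: the margin.** We have $\rho_0=n^{-1/2+o(1)}$ and $\omega,\zeta=n^{-1/4+o(1)}$. The clipped residuals have the same atomless limit as the unclipped ones, so eventually $\widehat J=1$. It follows that $\sqrt n\rho_1\to z_{1-\alpha}\tau_+$. Finally, $\sqrt n\rho_0\to\infty$ and $K^3\rho_0\to0$, so eventually $\rho=\rho_1$. □

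## E THE LOWER BOUND

We prove Theorem 4.3 by constructing one distribution on datasets that has two explanations, each hard for one endpoint.

**Step 1: a finite approximation.** We approximate $Q$ by a law $Q'$ with finitely many atoms $(f_j,r_j)$, together with numbers $c_-'<0<c_+'$. For each choice of $c\in\{c_-',c_+'\}$, we require three properties.

1. The points $r_j$ and the other value in $\{c_-',c_+'\}$ have distinct distances from $c$.
2. The mass $\eta$ farthest from $c$ consists of a nonempty set $T$ of whole atoms and a nonzero proper part of one further atom $j_0$.
3. Replacing the residual by $c$ on this mass gives residual second moment one.

Let $\tau_\pm'$ be the standard deviation of $\psi_c$ after this replacement. We claim that $Q'\to Q$ and $\tau'_\pm\to\tau_\pm$ can be arranged.

Partition $[0,M]\times\mathbb R$ into finitely many rectangles of mass less than $\eta$, with small diameter inside a large bounded region. Cut the residual axis at zero and at the endpoints of $W(c_+)$ and $W(c_-)$. Replace each cell of positive mass by two atoms in it. Preserve the cell's mass and, if it is bounded, its conditional mean of $r^2$.

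Since $r$ has no atoms, the two residual values can vary in an open set. We can therefore ensure property 1 for $c_\pm$. Property 3 holds by (10). Now perturb the masses so that no set of atoms has mass exactly $\eta$, and solve the equation in property 3 for $c_\pm'$ with the distance orders held fixed. The solutions are continuous in the masses, so a small perturbation preserves those orders. Refining the partition and shrinking the perturbation proves the claim.

**Step 2: a common distribution on datasets.** Fix $Q'$. For each sign, add a *reservoir* atom $(f_{j_0},c)$ of mass zero. Regard all $d$ atoms as distinct types, with mass vector $q^0$.

Choose a closed ball $\mathcal B$ in the hyperplane $\{\sum_jx_j=0\}$ on which both reservoir coordinates are positive, and put $\mathcal B_n=q^0+n^{-1/3}\mathcal B$. Let $\mathcal Q_n$ consist of the points of $\mathcal B_n\cap n^{-1}\mathbb Z^d$ at distance at least $n^{-2/5}$ from the relative boundary. Measuring volume in the first $d-1$ coordinates,
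$$|\mathcal Q_n|=(1+o(1))\,n^{d-1}\mathrm{vol}(\mathcal B_n).$$
Define $\nu_n$ by drawing $\widehat q$ uniformly from $\mathcal Q_n$ and listing $n$ observations with frequencies $\widehat q$ in random order. By property 3, these datasets are feasible for large $n$.

**Step 3: a prior and an adversary.** Fix $c=c_+'$, with reservoir type $j_1$. Add the other reservoir to $T$ if it is farther from $c$ than $r_{j_0}$ is. Let $s(q)=\gamma-\sum_{j\in T}q_j$. For large $n$, property 2 gives $0<s(q)<q_{j_0}$ on $\mathcal B_n$.

Let $\Lambda(q)$ be obtained from $q$ by moving mass $s(q)$ from $j_0$ to $j_1$. This map is an affine shear that preserves both volume and the lattice $n^{-1}\mathbb Z^d$.

Draw $p$ uniformly from $\Lambda(\mathcal B_n)$. Under the clean distribution $P_p$, the feature is $X=j$ with probability $p_j$, and the prediction is $f_j$. The residual is $r_j$ for $j\notin T$ and $c(p)$ for $j\in T$, where $c(p)>0$ is chosen so that $\mathbb ER^2=1-1/n$. By property 3, $c(p)=c+O(n^{-1/3})$.

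The adversary computes the clean frequencies $\widehat p$, and acts only if $\widehat q=\Lambda^{-1}(\widehat p)$ lies in $\mathcal Q_n$. It then gives each point of type $j\in T$ the residual $r_j$. It also gives the residual $r_{j_0}$ to $ns(\widehat q)$ randomly chosen points of type $j_1$. This uses $k$ replacements. Given $\widehat p$, the output is a randomly ordered dataset with frequencies $\widehat q$, independent of $p$.

For $\widehat q\in\mathcal Q_n$, the Dirichlet integral gives
$$\Pr\{\widehat p=\Lambda(\widehat q)\}=\frac{n!}{(n+d-1)!\,\mathrm{vol}(\mathcal B_n)}\ \Pi\big(\Lambda(\mathcal B_n)\big),\qquad\Pi=\mathrm{Dirichlet}\big(n\Lambda(\widehat q)+\mathbf 1\big).$$
The posterior of $p$ is $\Pi$ conditioned on $\Lambda(\mathcal B_n)$. By Chebyshev's inequality, $\Pi(\Lambda(\mathcal B_n))=1-O(n^{-1/5})$ uniformly in $\widehat q$. So, up to $o(1)$ in total variation, the observed data have law $\nu_n$ and the posterior is $\Pi$.

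**Step 4: the posterior of the mean.** Put $y_j=\psi_c(f_j,c)$ for $j\in T$, and $y_j=\psi_c(f_j,r_j)$ otherwise. Equations (2)–(4) give
$$\mu(P_p)=p\cdot y-O(n^{-2/3}),\qquad U\le G(c;r)=\widehat p\cdot y.$$
Represent $\Pi$ through $n+d$ independent standard exponentials divided by their sum. The Lindeberg theorem then gives $\sqrt n(p-\widehat p)\cdot y\Rightarrow\mathcal N(0,\tau_+'^2)$ along every sequence $\widehat q\in\mathcal Q_n$.

Suppose $\tau_+'>0$. The limit is continuous, so the distribution functions converge uniformly in their argument and in $\widehat q$. Averaging the coverage guarantee over the prior gives
$$\alpha+o(1)\ge\Pr\{\mu(P_p)>m_n^+\}\ge\mathbb E_{\nu_n}\overline\Phi\Big(\frac{\sqrt n(m_n^+-U)_+}{\tau_+'}\Big)-o(1).$$
The function $\overline\Phi$ is convex and decreasing on $[0,\infty)$. Jensen's inequality therefore yields
$$\liminf_n\sqrt n\,\mathbb E_{\nu_n}(m_n^+-U)_+\ge z_{1-\alpha}\tau_+'.$$
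This bound is trivial if $\tau_+'=0$.

The reflected argument bounds $(L-m_n^-)_+$ under the *same* $\nu_n$. Add the two bounds, and select a dataset in the support of $\nu_n$ whose expected excess is at least the average. These datasets converge to $Q'$. A diagonal sequence with $Q'\to Q$ proves the theorem. Using only one of the two bounds gives the statement for a single endpoint. □

## F DEFERRED PROOF OF PROPOSITION 2.1

(a) Let $s^2=\frac1n\sum_iR_i^2$, and suppose $s<1$. Add $\pm(1-s)\kappa$ to the clean labels on a set of $k$ indices containing the corrupted ones. By the triangle inequality, both resulting vectors lie in $\mathcal F_n$. Hence $[L,U]$ contains $\overline Y\pm(1-s)\sqrt\gamma$. The law of large numbers completes the proof.

(b) Fix $c\in(0,1/2)$ and take $F=0$. Let $R=c$ with probability $3/4$ and $R=-a_n$ otherwise, where $a_n>0$ is chosen so that $\mathbb ER^2=1-1/n$. Then $a_n\to a=\sqrt{4-3c^2}$.

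With probability tending to one, at least $k$ labels equal $c$, and the adversary changes $k$ of them to $10$. The untouched labels contribute $1-\eta c^2+o_P(1)$ to the second moment, so the instance is feasible with probability tending to one.

By (4), $U\le G(c;r)=\frac1n\sum_i\psi_c(0,R_i)$. The summands have mean $\mu+O(1/n)$, and their standard deviation tends to $\tau=\sqrt3(a+c)^2/(8c)$. Every variance bound of RCI satisfies $\overline\sigma^2\le2(\widehat\sigma_f+\beta)^2=2$. By the central limit theorem, the coverage of (1) has limit superior at most $1-\overline\Phi(\sqrt2\,z_{1-\alpha/2}/\tau)$. This tends to $1/2$ as $c\downarrow0$. □
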